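# Optimal Tracking in Open Networks under Random Churn

Claude

*Autonomous unpublished manuscript*

**Abstract.** When agents keep joining and leaving a network, their common objective never settles. We determine how closely its minimum can be tracked when each of $n\ge2$ agents is independently replaced, at random times, by a newcomer with a freshly drawn Lipschitz convex cost. Every oracle answer becomes usable after a fixed delay, during which an agent is replaced with probability $\delta$. On a bounded set, and in the worst case over the dimension, the optimal long-run average suboptimality is of order $\min\{(\delta/n)^{1/(p+2)},n^{-1/2}\}$ whenever this quantity is at least $1/n$. Here $p=2$ for subgradient oracles, $p=1$ for proximal oracles, and $p=0$ when entire functions are exchanged. For a large fixed pool of agents that switch on and off at equal rates, we obtain a different tight rate, valid at every level of churn.

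## I. Introduction

Decentralized optimization asks a group of agents to minimize the average of their private costs. The two main families of algorithms use either local subgradients [2], [3] or local proximal steps [4], [5]. For nonsmooth convex costs and a fixed set of agents, their limits are well understood [6], [7].

Much less is known for *open* networks. Hendrickx and Rabbat [8] proved that decentralized gradient descent remains stable under replacements when the costs are smooth and strongly convex. Hsieh, Iutzeler, Malick and Mertikopoulos [1] introduced DAERON, a dual averaging method for Lipschitz convex costs, and bounded its running loss against the best fixed decision; see also [9]. The objective they single out as the real target is the *instantaneous* loss of the agents currently present. They observed in simulations with Bernoulli churn that DAERON tracks its minimum, and left the analysis open.

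Later work bounds the tracking error of ADMM under contraction and bounded-drift conditions [10], and the dynamic regret of resource allocation under random replacements [11]. For general Lipschitz convex costs, the variation-budget argument of [12] leads to an error $O(\delta^{1/3})$, where $\delta$ is the probability that an agent is replaced during one communication delay. This bound does not improve with the size of the network. Lower bounds valid for all algorithms under random replacements are known for average consensus [13]. We know of none for general convex costs.

In this paper we find the optimal tracking error under independent random replacements. We consider $n\ge2$ agents, 1-Lipschitz convex costs, a constraint set inside the unit ball, and a common delay for all oracle answers. Let $\nu=n\delta$ be the expected number of agents replaced during one delay. The orders below are worst cases over the dimension. They are achieved for every $\nu$ and are optimal for $\nu\ge n^{-p}$.

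| Oracle | $p$ | Tracking error | Error is $o(n^{-1/2})$ exactly when |
|---|---|---|---|
| Subgradient | 2 | $\min\{(\delta/n)^{1/4},n^{-1/2}\}$ | $\nu=o(1)$ |
| Proximal | 1 | $\min\{(\delta/n)^{1/3},n^{-1/2}\}$ | $\nu=o(\sqrt n)$ |
| Entire function | 0 | $(\delta/n)^{1/2}$ | $\nu=o(n)$ |

A suitable fixed decision already has error $O(n^{-1/2})$. The last column therefore says how much churn each family can follow in a large network. DAERON with restarts attains the first row, and a splitting method attains the second.

We also treat the on/off dynamics simulated in [1], where the same agents leave and return. For large $n$ and every $\nu$, the optimal long-run error is then of order
$$\frac1n\min\{\nu,\ \nu^{2/3}n^{-1/12},\ \nu^{1/2}\}$$
for all three oracles.

Our upper bounds treat a newcomer as a test sample and use algorithmic stability [14]–[16]. The idea of combining a stable benchmark with regret bounds in a randomly changing population appears in [17], for games. Our lower bounds need an instance in which a few newcomers change every good solution. This is related to the fact that all approximate empirical minimizers can overfit [18]. We obtain such an instance from a multiscale embedding of populations, and attach a classical hard function [6], [19], [20] to each of its coordinates.

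Section II sets up the problem and Section III describes the methods. Section IV contains the results and their proofs, and Section V lists what remains open.

## II. An Open Network with Random Churn

### A. Model

The network has $n\ge2$ positions. At round $t=1,2,\dots$, the agent in position $i$ holds a cost $f_{i,t}:\mathbb R^d\to\mathbb R$. The instantaneous loss is
$$F_t=\frac1n\sum_{i=1}^n f_{i,t}.$$

**Assumption 1.** The costs are convex and 1-Lipschitz. The constraint set $\mathcal X$ is closed and convex, contains $0$, and lies in the Euclidean unit ball.

For Lipschitz constant $G$ and radius $R$, all errors are multiplied by $GR$. We write $\Pi$ for the projection onto $\mathcal X$.

**Assumption 2.** Between two rounds, each agent is replaced with probability $\rho\in(0,1]$. Each occupant of position $i$, including the first, draws its cost from a law $P_i$ with $\mathbb E|f(0)|<\infty$. All draws and replacements are independent.

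At each round, every agent answers one query to one of the following oracles and reports its arrival time.

- **Subgradient ($p=2$).** Given $x$ with $\|x\|\le B$, it returns $f(x)$ and the subgradient of least norm.
- **Proximal ($p=1$).** Given $\|v\|\le B$ and $0<\eta\le B$, it returns $\operatorname{prox}_{\eta f}(v)=\arg\min_x\{f(x)+\|x-v\|^2/(2\eta)\}$ and the value of $f$ there.
- **Entire function ($p=0$).** It returns $f$.

The bound $B\ge2$ is arbitrary but does not depend on $d$.

**Assumption 3.** The queries and the decision $x_t\in\mathcal X$ of round $t$ depend only on the answers of rounds $s\le t-\tau$ and on independent randomness, where $\tau\ge1$.

A method knows $n,\rho,\tau$ and $\mathcal X$, but not the laws $P_i$. Memory and message size are unrestricted.

**Remark 1 (Delays).** Given a common clock, such a method runs in any network that spreads information within $\tau$ rounds, as in [1, Assumption 2]. Our model is the slowest of these networks. The delay includes local processing, so it also applies to an agent's own answers. For $\tau=1$, every answer is available to everyone at the next round.

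### B. Quantity of Interest

The tracking error over $T$ rounds is
$$\operatorname{Err}(T)=\frac1T\sum_{t=1}^T\mathbb E\Big[F_t(x_t)-\min_{\mathcal X}F_t\Big].$$
Each term lies in $[0,2]$, and $F^\star:=\mathbb E\min_{\mathcal X}F_t$ does not depend on $t$. The optimal long-run error with oracle $p$ is
$$\mathcal E_p=\limsup_{T\to\infty}\ \sup_{d,\mathcal X}\ \inf_{\text{methods}}\ \sup_{P_1,\dots,P_n}\operatorname{Err}(T).$$

## III. Tracking Methods

### A. Algorithms

With entire functions, we play a delayed regularized minimizer $x_t=u_{t-\tau}$, where
$$u_s=\arg\min_{x\in\mathcal X}\Big\{F_s(x)+\frac\lambda2\|x\|^2\Big\}.\tag{1}$$
The other two methods divide time into windows of $K\tau$ rounds. Below, $s$ is the first round of a window.

**Algorithm 1 (DAERON with restarts).** At round $t$ of the window, play and query
$$x_t=\Pi\Big(-\eta\sum_{r=s}^{t-\tau}\bar g_r\Big),\qquad \eta=\frac1{\tau\sqrt K},$$
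where $\bar g_r\in\partial F_r(x_r)$ is the average of the subgradients returned at round $r$.

**Algorithm 2 (Douglas–Rachford splitting [4] with restarts).** Set $v_{i,0}=0$. Iteration $k=1,\dots,K$ makes its queries at round $s+(k-1)\tau$. Let $h_{i,k}=f_{i,s}$ if the agent of round $s$ is still in position $i$, and $h_{i,k}=0$ otherwise. Compute
$$y_{i,k}=\operatorname{prox}_{h_{i,k}}(v_{i,k-1}),\qquad g_{i,k}=v_{i,k-1}-y_{i,k},$$
$$w_k=\Pi\Big(\frac1n\sum_i(y_{i,k}-g_{i,k})\Big),\qquad v_{i,k}=w_k+g_{i,k}.$$
Write $\bar w_\ell=\frac1\ell\sum_{k\le\ell}w_k$. Play $\bar w_K$ throughout the next window, while the next run takes place.

When no decision is available yet, the methods play $0$.

### B. Practical Implementation

These algorithms need network-wide sums. The following method, which is the baseline in the simulations of [1] with a projection added, stores one vector per agent and needs neither identifiers nor restarts. Take $n$ even.

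**Algorithm 3 (Random pairing).** Start from $x_{i,1}=0$. At each round, draw a uniform perfect matching. Agent $i$, with partner $j$, takes $g_{i,t}\in\partial f_{i,t}(x_{i,t})$ and moves to
$$\Pi\Big(\frac{x_{i,t}+x_{j,t}}2-\eta g_{i,t}\Big).$$
Each newcomer then copies the vector of a uniformly chosen agent who stays, or that of its predecessor if nobody stays.

### C. Quantities at play

We use
$$\delta=1-(1-\rho)^\tau,\qquad \nu=n\delta,\qquad \varepsilon_p=\min\Big\{\Big(\frac\delta n\Big)^{1/(p+2)},\ \frac1{\sqrt n}\Big\}.$$
The condition $\nu\ge n^{-p}$ is equivalent to $\varepsilon_p\ge1/n$. The probability that an agent is replaced within $K\tau$ rounds satisfies
$$\tfrac12\min\{1,K\delta\}\le1-(1-\delta)^K\le\min\{1,K\delta\}.\tag{2}$$
We write $\bar f_i=\mathbb Ef_{i,t}$ and $\bar F=\frac1n\sum_i\bar f_i$. The letters $c$ and $C$ denote positive absolute constants.

## IV. Analysis

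### A. Performance in the general case

We first measure how fast the regularized minimizer goes out of date, using the stability argument of [14], [15].

**Lemma 1.** Let $t\ge s$ and $q>0$ satisfy $1-(1-\rho)^{t-s}\le q$. With $\lambda=2\sqrt{q/n}$ in (1),
$$\mathbb EF_t(u_s)\le F^\star+2\sqrt{q/n}.$$

*Proof.* Let $u^{(i)}$ be the minimizer in (1) after $f_{i,s}$ is replaced by zero. Adding the two strong convexity inequalities gives
$$\lambda\|u_s-u^{(i)}\|^2\le\tfrac1n\big(f_{i,s}(u^{(i)})-f_{i,s}(u_s)\big),$$
so $\|u_s-u^{(i)}\|\le1/(\lambda n)$. The point $u^{(i)}$ is independent of position $i$. Hence both $\mathbb Ef_{i,s}(u_s)$ and $\mathbb E[f_{i,t}(u_s)\mid i\text{ is replaced}]$ are within $1/(\lambda n)$ of $\mathbb E\bar f_i(u^{(i)})$. It follows that
$$\mathbb EF_t(u_s)\le\mathbb EF_s(u_s)+\frac{2q}{\lambda n}\le F^\star+\frac\lambda2+\frac{2q}{\lambda n}.\qquad\blacksquare$$

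Taking $\rho=q=1$ shows that $\min_{\mathcal X}\bar F\le F^\star+2/\sqrt n$. This is the error bound for a fixed decision mentioned in the introduction.

**Theorem 1.** Let Assumptions 1–3 hold. Up to an additive term $4K\tau/T$, the error $\operatorname{Err}(T)$ is at most

- **(a)** $2\sqrt{\delta/n}$ for the rule $x_t=u_{t-\tau}$, with $\lambda=2\sqrt{\delta/n}$ and $K=1$;
- **(b)** $\dfrac3{2\sqrt K}+2\sqrt{\dfrac{\min\{1,K\delta\}}n}$ for Algorithm 1;
- **(c)** $\dfrac5K+\dfrac{24K^2\delta}n$ for Algorithm 2, provided $K\delta\le\frac12$.

Consequently, $\mathcal E_p\le C\varepsilon_p$ for $p=0,1,2$.

*Proof.* The additive term covers the first window and the last incomplete one. Part (a) is Lemma 1.

*Part (b).* As in [1], consider the virtual iterates $\tilde x_t=\Pi(-\eta\sum_{r=s}^{t-1}\bar g_r)$. The dual averaging inequality [21] states that, for every $u\in\mathcal X$,
$$\sum_t\langle\bar g_t,\tilde x_t-u\rangle\le\frac{\|u\|^2}{2\eta}+\frac\eta2\sum_t\|\bar g_t\|^2,$$
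where the sums run over the window. Since $\|x_t-\tilde x_t\|\le\eta(\tau-1)$,
$$\frac1{K\tau}\sum_t\big(F_t(x_t)-F_t(u)\big)\le\frac1{2\eta K\tau}+\eta\tau=\frac3{2\sqrt K}.$$
Take $u=u_s$ and apply Lemma 1 and (2).

*Part (c).* Fix a window and write $f_i=f_{i,s}$. Let $\ell_i\in\{1,\dots,K\}$ be the number of iterations for which this agent is present. On $(\mathbb R^d)^n$ we use the norm $|v|^2=\frac1n\sum_i\|v_i\|^2$, and we identify $u\in\mathcal X$ with $(u,\dots,u)$.

*Step 1: optimization.* The map from $v_{k-1}$ to $r_k=(y_{i,k}-g_{i,k})_i$ is a reflected proximal map, so it is nonexpansive. The new state $v_k$ is the midpoint of $v_{k-1}$ and the reflection of $r_k$ through the convex set $\{(x,\dots,x):x\in\mathcal X\}$. Thus, for fixed functions $h_{i,k}$, both $v_k$ and $w_k$ are nonexpansive functions of $v_{k-1}$. Moreover, for $u\in\mathcal X$,
$$|v_k-u|^2\le\tfrac12|v_{k-1}-u|^2+\tfrac12|r_k-u|^2=|v_{k-1}-u|^2-\frac2n\sum_i\langle g_{i,k},y_{i,k}-u\rangle.$$
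Since $g_{i,k}\in\partial h_{i,k}(y_{i,k})$, summing over $k$ gives
$$\frac1n\sum_i\sum_{k\le\ell_i}\big(f_i(y_{i,k})-f_i(u)\big)\le\frac12.$$
Also, $\sum_{k\le\ell}(w_k-y_{i,k})=v_{i,\ell}=w_\ell+g_{i,\ell}$ has norm at most 2. Convexity and Lipschitz continuity yield
$$\frac1n\sum_i\ell_i\big(f_i(\bar w_{\ell_i})-f_i(u)\big)\le\frac52.\tag{3}$$

*Step 2: stability.* A superscript $(i)$ refers to the run in which position $i$ uses the zero function throughout. Let $\tilde v_k$ be $v_k$ with block $i$ replaced by $w_k$, with the convention $w_0=g_{i,0}=0$.

Apply one iteration of run $(i)$ to $\tilde v_{k-1}$. The argument of $\Pi$ differs from that of the true run by $(g_{i,k-1}-2g_{i,k})/n$. The results are therefore within $3/n$ of $w_k$ and $\tilde v_k$. By nonexpansiveness and induction,
$$|\tilde v_k-v_k^{(i)}|\le\frac{3k}n,\qquad\|w_k-w_k^{(i)}\|\le\frac{3k}n\le\beta:=\frac{3K}n.$$
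Run $(i)$ is independent of position $i$. Hence, for every round $t$ and every event $E$ of positive probability determined by the replacement times of that position,
$$\big|\mathbb E[f_{i,t}(\bar w_\ell)\mid E]-\mathbb E\bar f_i(\bar w_\ell^{(i)})\big|\le\beta.\tag{4}$$

*Step 3: departures and arrivals.* Put $A_\ell=\frac1n\sum_i\mathbb E[f_i(\bar w_\ell)\mid\ell_i=\ell]$. By (4) and Step 2,
$$A_\ell\ge\mathbb E\bar F(\bar w_\ell)-2\beta\ge F^\star-2\beta.$$
In (3), let $u$ minimize $F_s$. It is independent of the $\ell_i$, so taking expectations gives
$$\sum_{\ell=1}^K\mathbb P(\ell_1=\ell)\,\ell\,(A_\ell-F^\star)\le\frac52.$$
As $\mathbb P(\ell_1<K)\le K\delta\le\frac12$, we obtain $A_K-F^\star\le5/K+4\beta K\delta$.

Now let $t$ belong to the next window. Given that position $i$ has kept its agent since round $s$, the expectation of $f_{i,t}(\bar w_K)$ is $\mathbb E[f_i(\bar w_K)\mid\ell_i=K]$. The complementary event has probability at most $2K\delta$, and by (4) conditioning on it raises this expectation by at most $2\beta$. Therefore
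$$\mathbb EF_t(\bar w_K)\le A_K+4\beta K\delta\le F^\star+\frac5K+\frac{24K^2\delta}n.$$

*Choice of $K$.* Take $K=\lceil\varepsilon_p^{-p}\rceil\le2\varepsilon_p^{-p}$. Then (b) is $O(\varepsilon_2)$. If $\delta^2n\le1/64$, then (c) applies and is $O(\varepsilon_1)$.

If $\delta^2n>1/64$, then $\varepsilon_1\ge1/(2\sqrt n)$. In that case run Algorithm 1 with $K=n$ on the Moreau envelopes of parameter $n^{-1/2}$. These are convex, 1-Lipschitz and within $n^{-1/2}$ of the costs, and one proximal query gives their gradient. The error is $O(n^{-1/2})$. $\blacksquare$

Random pairing achieves the subgradient rate that corresponds to $\tau=1$, although each agent talks to only one other agent per round.

**Proposition 1.** Let Assumptions 1 and 2 hold with $n$ even. For any integer $K\ge1$, Algorithm 3 with $\eta=K^{-1/2}$ satisfies
$$\limsup_{T\to\infty}\frac1{nT}\sum_{t\le T}\sum_i\mathbb E\big[F_t(x_{i,t})-\min_{\mathcal X}F_t\big]\le\frac{15}{\sqrt K}+2\sqrt{\frac{\min\{1,K\rho\}}n}.$$
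For a suitable $K$, this is $O(\min\{(\rho/n)^{1/4},n^{-1/2}\})$.

*Proof.* By symmetry, each vector has one copy in expectation after the replacements. The copying step thus preserves the expected mean squared distance to any point determined before it.

Let $\bar x_t$ be the mean of the vectors, $V_t=\frac1n\sum_i\|x_{i,t}-\bar x_t\|^2$, and $w_i=(x_{i,t}+x_{j,t})/2$. Averaged over the partner $j$, the product $\langle x_{i,t}-\bar x_t,x_{j,t}-\bar x_t\rangle$ is nonpositive. Hence $\mathbb E\frac1n\sum_i\|w_i-\bar x_t\|^2\le\mathbb EV_t/2$. Since $\bar x_t\in\mathcal X$,
$$\sqrt{\mathbb EV_{t+1}}\le\sqrt{\mathbb EV_t/2}+\eta,\qquad\text{and so}\qquad\sqrt{\mathbb EV_t}\le4\eta.$$

Consider $K$ rounds starting at $s$, and put $R_t=\mathbb E\frac1n\sum_i\|x_{i,t}-u_s\|^2\le4$. Then
$$R_{t+1}\le R_t-2\eta\,\mathbb E\frac1n\sum_i\langle g_{i,t},w_i-u_s\rangle+\eta^2.$$
The averages of $\|w_i-x_{i,t}\|$ and of $\|x_{i,t}-\bar x_t\|$ are at most $\sqrt{V_t}$, so
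$$\frac1n\sum_i\langle g_{i,t},w_i-u_s\rangle\ge\frac1n\sum_iF_t(x_{i,t})-F_t(u_s)-3\sqrt{V_t}.$$
Summing over the $K$ rounds bounds the expected average regret against $u_s$ by $2/(\eta K)+13\eta$. Lemma 1 completes the proof. $\blacksquare$

### B. Matching lower bounds

**Theorem 2.** Let $p\in\{0,1,2\}$ and $\nu\ge n^{-p}$. For every $T$ there is a dimension $d$ such that, on the unit ball of $\mathbb R^d$, every method satisfying Assumption 3 has
$$\operatorname{Err}(T)\ge c\,\varepsilon_p$$
for some finitely supported law $P_1=\dots=P_n$. This remains true if the method is told all replacement times in advance. In particular, $c\varepsilon_p\le\mathcal E_p\le C\varepsilon_p$.

Linear costs cannot prove this. For them, an exact minimizer $x$ of $F_{t-\tau}$ has error $\delta\,\mathbb E[\bar F(x)-F_{t-\tau}(x)]\le\delta/\sqrt n$, which is much smaller than $\varepsilon_0$ when $\delta$ is small.

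We instead assign a point to each possible population. An agent's cost will be the distance to the convex hull of the populations that contain it. The points come from the standard product feature map of an exponential kernel, mixed over several scales. The certificates $g_z$ below are similar in spirit to the vectors of the dual adversary bound in quantum query complexity [22].

Let $Z$ be a finite set and $D\ge1$. Put $J=\lceil\log_4(2n+1)\rceil$ and $\theta_j=4^{-j}/D$. Let $\mathcal A$ be the set of pairs $(j,U)$ with $1\le j\le J$, $U\subseteq Z$ and $|U|\le n$. For $S\subseteq Z$ with $|S|\le n$, define $\phi_D(S)\in\mathbb R^{\mathcal A}$ by
$$\phi_D(S)_{j,U}=\mathbf 1\{U\subseteq S\}\sqrt{2^{-j}\,\theta_j^{|U|}(1-\theta_j)^{|S|-|U|}}.$$
By the binomial formula, $\|\phi_D(S)\|\le1$.

**Lemma 2.** For every $S_0\subseteq Z$ with $|S_0|\le n$ and every $z\in Z$, there is a vector $g_z$ of norm at most 1 with the following property. For all $S$ with $|S|\le n$, the product $\langle g_z,\phi_D(S)\rangle$ is zero if $z\in S$, and
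$$\langle g_z,\phi_D(S)\rangle\ge\frac{\sqrt D}{8(D+|S\triangle S_0|)}\qquad\text{if }z\notin S.$$

*Proof.* Block $j$ of $\phi_D(S)$ is $2^{-j/2}$ times a tensor product indexed by $Z$. Its factors are $(\sqrt{1-\theta_j},\sqrt{\theta_j})$ on $S$ and $(1,0)$ outside $S$.

Obtain $g_z$ from $\phi_D(S_0)$ by replacing the factor at $z$ with $(\sqrt{\theta_j},-\sqrt{1-\theta_j})$ in each block, and dropping any coordinates outside $\mathcal A$. Then $\|g_z\|\le1$, and the product vanishes when $z\in S$. Otherwise, with $r=|S\triangle S_0|$,
$$\langle g_z,\phi_D(S)\rangle\ge\sum_j2^{-j}\sqrt{\theta_j}\,(1-\theta_j)^{r/2}=\sqrt D\sum_j\theta_j(1-\theta_j)^{r/2}.$$
Since $r\le2n$, some $j\le J$ satisfies $\frac1{4(D+r)}\le\theta_j\le\frac1{D+r}$. As $1-\theta\ge4^{-\theta}$ on $[0,\frac12]$, this $j$ has $(1-\theta_j)^{r/2}\ge\frac12$. $\blacksquare$

Fix an integer $1\le m\le n$ and suppose $|Z|\ge n$. For $\xi\in\mathbb R^{\mathcal A}$, let
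$$h_z(\xi)=\operatorname{dist}\big(\xi,\ \operatorname{conv}\{\phi_m(S):|S|=n,\ z\in S\}\big).$$
The next lemma says that a good solution puts constant mass on coordinates involving any given group of $m$ agents.

**Lemma 3.** Let $|S_0|=n$ and $Y\subseteq S_0$ with $|Y|\ge m$. Put $H=\frac1n\sum_{z\in S_0}h_z$. There is a nonnegative vector $\omega$ of norm at most 1, supported on at most $2^n$ indices $(j,U)$ with $U\cap Y\ne\emptyset$, such that every $\xi$ satisfies
$$H(\xi)\ge\frac{\sqrt m}{128\,n}\qquad\text{or}\qquad\langle\omega,\xi\rangle\ge\frac1{64}.$$

*Proof.* Let $\omega$ be the restriction of $\phi_m(S_0)$ to the indices $(1,U)$ with $U\cap Y\neq\emptyset$. Put $\beta=\sqrt m/n$ and $g=\frac1n\sum_{z\in S_0}g_z$. Lemma 2 gives $H(\xi)\ge\langle g,\xi\rangle$ for every $\xi$.

Let $|S|=n$ and $b=|S_0\setminus S|$. Both $g$ and $\omega$ have nonnegative products with $\phi_m(S)$. If $b>m/2$, then
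$$\langle g,\phi_m(S)\rangle\ge\frac{b\sqrt m}{8n(m+2b)}\ge\frac\beta{32}.$$
If $b\le m/2$, then $|Y\cap S|\ge m/2$, and since $\theta_1=1/(4m)$,
$$\langle\omega,\phi_m(S)\rangle=\tfrac12(1-\theta_1)^b\big(1-(1-\theta_1)^{|Y\cap S|}\big)\ge\tfrac12\cdot\tfrac78\,(1-e^{-1/8})\ge\tfrac1{32}.$$
Thus $H(\xi')+\beta\langle\omega,\xi'\rangle\ge\beta/32$ on the convex hull of all these points $\phi_m(S)$.

For general $\xi$, let $\xi'$ be its projection onto this hull. Then $H(\xi')\le H(\xi)$ and $\|\xi-\xi'\|\le H(\xi)$. As $\beta\le1$, we get $2H(\xi)+\beta\langle\omega,\xi\rangle\ge\beta/32$, which implies the claim. $\blacksquare$

*Proof of Theorem 2.* We construct 3-Lipschitz costs on the ball of radius 2. Rescaling divides the error by 6 and changes $B$ by a constant factor.

*Step 1: parameters.* Write $\varepsilon=\varepsilon_p$ and set
$$K=\lceil\varepsilon^{-p}\rceil,\qquad q=1-(1-\delta)^K,\qquad m=\lceil qn/2\rceil.$$
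By (2) and the definition of $\varepsilon$, we have $qn\ge\varepsilon^2n^2/2\ge\frac12$. Therefore
$$\frac{\sqrt m}n\ge\frac\varepsilon2,\qquad\text{and}\qquad K^{-1/p}\ge\frac\varepsilon2\ \text{ if }p\ge1.\tag{5}$$
We will choose $\gamma>0$ small, then an even integer $M$ large, and then $d$ large.

*Step 2: the instance.* Each agent draws a type uniformly from $Z=\{1,\dots,M\}$. Draw a uniformly random orthonormal family $(e_{a,k})$ in $\mathbb R^d$, indexed by $a\in\mathcal A$ and $0\le k\le K$. For $x\in\mathbb R^d$, write
$$\xi_a=\langle x,e_{a,0}\rangle,\qquad y_{a,0}=\xi_a/\sqrt K,\qquad y_{a,k}=\langle x,e_{a,k}\rangle\quad(k\ge1).$$
The cost of type $z$ is $f_z(x)=h_z(\xi)+L_z(x)$. We take $L_z=0$ if $p=0$, and otherwise
$$L_z(x)=\Big(\sum_a\max_{1\le k\le K}(y_{a,0}-y_{a,k}-2k\gamma)_+^2\Big)^{1/2}\qquad(p=2),$$
$$L_z(x)=\Big(\sum_a\ \sum_{\substack{1\le k\le K\\k\equiv z\ (\mathrm{mod}\ 2)}}(y_{a,k-1}-y_{a,k}-2\gamma)_+^2\Big)^{1/2}\qquad(p=1).$$
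Each index $a$ thus carries a copy of Nemirovski's function [19] or of an alternating chain [6], [20].

Each $L_z$ is nonnegative, convex and $\sqrt2$-Lipschitz. Suppose the types present at round $t$ are distinct and form the set $S_0$. Then the point with $\xi=\phi_m(S_0)$ and $y_{a,k}=y_{a,0}$ for all $k$ has norm at most $\sqrt2$ and zero loss. Hence $\min F_t=0$.

Fix $t\le T$ and put $t_0=t-K\tau$. Call an agent *young* if it is present at round $t$ and arrived after round $t_0$. The number of young agents dominates a binomial variable with parameters $(n,q)$. By the Paley–Zygmund inequality, it is at least $m$ with probability at least
$$\frac14\cdot\frac{qn}{1+qn}\ge\frac1{12}.$$
Condition on replacement times for which this happens. Let $Y$ be the set of young types, and call an index $a=(j,U)$ young if $U\cap Y\ne\emptyset$.

*Step 3: what the method cannot find.* We claim that, with probability arbitrarily close to 1, the decision $x_t$ satisfies, for every young index $a$,
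$$|\xi_a|<\gamma\quad\text{if }p=0,\qquad\qquad|y_{a,K}|<\gamma\quad\text{if }p\ge1.\tag{6}$$

We use the following observation. A point of norm at most $2B$ has at most $4B^2/\gamma^2$ products $\langle x,e_{a,k}\rangle$ of modulus at least $\gamma$. Each index involves at most $n$ types. If the young types are independent of the point and of the family $(e_{a,k})$, then one of these large products has a young index with probability at most
$$\frac{4n^2B^2}{\gamma^2M}.\tag{7}$$
For $p=0$ we have $K=1$, so (7) applies to $x_t$ and proves (6).

Now let $p\ge1$. The *evaluation point* of an oracle call is the query if $p=2$ and the returned point if $p=1$. Its norm is at most $2B$. Two convex functions that agree near the evaluation point of one of them give the same answer.

Let $f_z^{[\ell]}$ be $f_z$ with the terms $k>\ell$ deleted for all young indices $a$. In the *ideal run*, the calls of round $s$ are answered using $f_z^{[\ell(s)]}$, where
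$$\ell(s)=\max\{0,\lceil(s-t_0)/\tau\rceil\}.$$
We show that the true and ideal runs coincide with high probability.

First consider rounds $s\le t_0$. The true run up to $t_0$ does not depend on the young types. By (7) and a union bound, for large $M$ all its evaluation points have $|\langle x,e_{a,k}\rangle|<\gamma$ for every young $a$ and every $k$, with high probability. Every deleted term then vanishes near these points, so the two runs coincide up to $t_0$.

For later rounds, let $\mathcal G_\ell$ be the σ-field generated by the types, the method's randomness, and all vectors $e_{a,k}$ except those with $a$ young and $k>\ell$. Given $\mathcal G_\ell$, each excluded vector is uniform on the unit sphere of a subspace of dimension at least $d-(K+1)|\mathcal A|$. By Markov's inequality, any $\mathcal G_\ell$-measurable point $x$ with $\|x\|\le2B$ satisfies
$$\mathbb P\big(|\langle x,e_{a,k}\rangle|\ge\gamma\mid\mathcal G_\ell\big)\le\frac{4B^2}{\gamma^2\,(d-(K+1)|\mathcal A|)}\qquad(a\text{ young},\ k>\ell).\tag{8}$$

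Consider a round of the ideal run with $\ell(s)=\ell\ge1$. By Assumption 3 and induction, its queries are $\mathcal G_{\ell-1}$-measurable and its answers are $\mathcal G_\ell$-measurable. Apply (8) to its evaluation points in each of the following cases.

- If $p=2$, then $|y_{a,k}|<\gamma$ for young $a$ and all $k\ge\ell$. Each deleted affine piece is strictly below piece $\ell$.
- If $p=1$ and $z\equiv\ell\pmod2$, the deleted terms involve only $y_{a,k}$ with $k\ge\ell+1$. These have modulus less than $\gamma$, so the terms vanish nearby.
- If $p=1$ and $z\not\equiv\ell\pmod2$, then $f_z^{[\ell]}=f_z^{[\ell-1]}$, and the evaluation point is $\mathcal G_{\ell-1}$-measurable. The deleted terms involve only $y_{a,k}$ with $k\ge\ell$, and again vanish nearby.

For large $d$, these statements hold simultaneously with high probability. The two runs then coincide up to round $t-\tau$. Since $\ell(t-\tau)=K-1$, the ideal decision is $\mathcal G_{K-1}$-measurable. One more application of (8) proves (6).

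*Step 4: the loss.* The present types are distinct except with probability at most $n^2/M$. Assume this and (6), and take $\omega$ from Lemma 3. Note that $\sum_a\omega_a\le2^{n/2}$.

If $p=0$, then $\langle\omega,\xi\rangle<1/64$ for small $\gamma$. Lemma 3 and (5) give $F_t(x_t)\ge\varepsilon/256$.

If $p=2$, the Cauchy–Schwarz inequality with the vector $\omega$, applied to the terms $k=K$, gives
$$L_z(x_t)\ge K^{-1/2}\langle\omega,\xi\rangle-\zeta,\qquad\zeta=3K2^{n/2}\gamma.$$
If $p=1$, we use the vector $(\omega_a/\sqrt K)_{a,k}$ instead. The sum over $k$ telescopes, and
$$L_1(x_t)+L_2(x_t)\ge K^{-1}\langle\omega,\xi\rangle-\zeta.$$

Let $\vartheta$ be the smaller of the fractions of odd and even types present. In both cases, Lemma 3 and (5) give
$$F_t(x_t)\ge\vartheta\varepsilon/256-\zeta.$$
The variable $\vartheta$ is at least the product of the two fractions, so $\mathbb E\vartheta\ge(n-1)/(4n)\ge1/8$.

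Choose $\gamma$, $M$ and $d$ so that $\zeta/\varepsilon$ and all the failure probabilities are small enough for every $t\le T$. Suboptimality is always nonnegative, so its expectation is at least $c\varepsilon$ at each round. Averaging over $t$ and fixing a suitable realization of $(e_{a,k})$ completes the proof. $\blacksquare$

**Remark 2 (Flooding and gossip).** With $\tau=1$ and known replacement times, Theorem 2 applies to the decision of a uniformly chosen agent in any scheme where each agent evaluates one subgradient per round, after deciding. Hence, for even $n$ and $\rho\ge n^{-3}$, Algorithm 3 is optimal up to a constant. Even instantaneous flooding cannot improve its worst-case order.

### C. The case of a fixed pool

We now turn to returning agents. Agent $i$ has a fixed cost $f_i$, and $P_i$ gives probability $\frac12$ to $f_i$ (on) and to $0$ (off). Each agent therefore switches with probability $\rho/2$ per round. These are the dynamics simulated in [1], with a switching opportunity at every round.

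Answers report whether the agent is on. With $S_t$ the active set, we keep the normalization $F_t=\frac1n\sum_{i\in S_t}f_i$. Define $\mathcal E_p^{\rm pool}$ like $\mathcal E_p$, with the last supremum restricted to such laws.

**Theorem 3.** There is an absolute constant $n_0$ such that, for all $n\ge n_0$, all $\rho$ and $\tau$, and $p\in\{0,1,2\}$,
$$c\,\frac{\psi}n\le\mathcal E_p^{\rm pool}\le C\,\frac{\psi}n,\qquad\text{where}\quad\psi=\min\{\nu,\ \nu^{2/3}n^{-1/12},\ \nu^{1/2}\}.$$

*Proof.* Fix $t>\tau$ and write $S_0=S_{t-\tau}$. Given the history up to round $t-\tau$, agent $i$ is on at round $t$ with probability $\pi_i=1-\delta/2$ if $i\in S_0$, and $\pi_i=\delta/2$ otherwise. The best decision minimizes $\sum_i\pi_if_i$.

There are at most $2^n$ such objectives. Each can be minimized to any prescribed accuracy by a number of subgradient steps independent of $d$, using Moreau envelopes if $p=1$. One step requires waiting until every agent has answered while on, which takes finite expected time. This preliminary phase does not affect the limit $T\to\infty$, so it suffices to treat $p=0$.

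*Upper bound.* Subtracting constants from the costs does not change the error, so assume $f_i(0)=0$. Playing a minimizer of $F_{t-\tau}$ gives error at most $\mathbb E|S_t\triangle S_0|/n\le\nu/n$. Lemma 1 gives $2\sqrt\nu/n$. It remains to obtain the middle term when $\nu\le\sqrt n$, since it exceeds $\sqrt\nu$ otherwise.

We average minimizers over random supersets, which is a form of bagging [23]. Let $x^\star(S)$ minimize $\sum_{i\in S}f_i$ over $\mathcal X$. Let $A$ contain each agent independently with probability $\alpha\le\frac12$. Play $y$, where
$$y=\mathbb E_A\,x^\star(S_0\cup A),\qquad\text{and put}\qquad y_i=\mathbb E_A\,x^\star(S_0\cup A\cup\{i\}).$$
We have $y_i=y$ for $i\in S_0$, and $y_i$ is independent of the status of agent $i$. Bessel's inequality for the orthonormal variables $(\mathbf 1\{i\in A\}-\alpha)/\sqrt{\alpha(1-\alpha)}$ gives $\sum_i\|y_i-y\|^2\le1/\alpha$.

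Let $v_k$ be the mean of $\min_{\mathcal X}\frac1k\sum_{i\in S}f_i$ over all sets $S$ of size $k$. Put $\Phi(\kappa)=\mathbb Ev_{1+N}$, where $N$ is binomial with parameters $(n-1,\kappa)$. If $R$ contains each agent independently with probability $\kappa$, then
$$\Phi(\kappa)=\frac1n\sum_i\mathbb Ef_i\big(x^\star(R\cup\{i\})\big).$$
In particular, $F^\star=\frac12\Phi(\frac12)$. Using $f_i(y)\le f_i(y_i)+\|y-y_i\|$, followed by the inequalities of Jensen and Cauchy–Schwarz, we obtain
$$\mathbb EF_t(y)-F^\star\le\frac12\Big[\Phi\Big(\frac{1+\alpha}2\Big)-\Phi\Big(\frac12\Big)\Big]+\frac\delta{2\sqrt{\alpha n}}.\tag{9}$$

To bound $\Phi'$, we first show that for $k<l$,
$$0\le v_l-v_k\le2\sqrt{\frac{l-k}{kl}}.\tag{10}$$
Take a uniform $k$-set inside a uniform $l$-set. Testing the minimizer of the larger set on the smaller one gives the first inequality. For the second, use the $\lambda$-regularized minimizer of the average cost of the smaller set. As in Lemma 1, swapping a member with a nonmember moves it by at most $2/(\lambda k)$. By exchangeability, the expected costs of a uniform member and a uniform nonmember differ by at most this amount. Thus
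$$v_l\le v_k+\frac\lambda2+\frac{l-k}l\cdot\frac2{\lambda k},$$
and optimizing $\lambda$ proves (10).

Let $\kappa\in[\frac12,\frac34]$ and let $N'$ be an independent copy of $N$. We have $\mathbb E(1+N)^{-2}\le2\,\mathbb E[((N+1)(N+2))^{-1}]\le8/n^2$. By (10) and Cauchy–Schwarz,
$$\operatorname{Var}(v_{1+N})\le2\,\mathbb E\frac{|N-N'|}{(1+N)(1+N')}\le Cn^{-3/2}.$$
It follows that
$$\Phi'(\kappa)=\frac{\operatorname{Cov}(v_{1+N},N)}{\kappa(1-\kappa)}\le Cn^{-1/4}.$$
With $\alpha=\nu^{2/3}n^{-5/6}\le n^{-1/2}$, both terms of (9) are $O(\nu^{2/3}n^{-13/12})$.

*Lower bound.* The proof above gains by planning for a larger population than the observed one. We therefore add a cost that grows with the size of the population. Set
$$W=\max\{\sqrt n,\nu\},\qquad D=\max\{1,(\nu^2W)^{1/3}\}.$$
Then $\nu\le D\le W\le n$ and $\psi=\nu/\sqrt D\le D/\sqrt W$. With $Z=\{1,\dots,n\}$, define
$$\sigma(S)=\min\Big\{1,\frac{(|S|-n/2)_+}W\Big\},\qquad\chi(S)=\tfrac12\big(\phi_D(S),\ \phi_W(S),\ \sigma(S)\big).$$
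These points lie in the unit ball. With $C_i=\operatorname{conv}\{\chi(S):i\in S\}$, take
$$f_i(x)=\tfrac12\operatorname{dist}(x,C_i)+\mu\,x_{\rm last},\qquad\mu=\frac{\sqrt W}{384\,n}.$$

Let $x'$ be the projection of $x$ onto the convex hull of all the $\chi(S)$. The distance from $x$ to $C_i$ dominates both $\|x-x'\|$ and $\operatorname{dist}(x',C_i)$. Since $\mu\le\frac14$,
$$f_i(x)\ge\tfrac14\operatorname{dist}(x',C_i)+\mu x'_{\rm last}.$$
Bound this distance from below using the vector $\frac12(g_i^D,g_i^W,0)$, where $g_i^D$ and $g_i^W$ are given by Lemma 2 at the two scales. Write
$$\bar\pi=\frac1n\sum_i\pi_i,\qquad\pi(S^c)=\sum_{i\notin S}\pi_i,\qquad r=|S\triangle S_0|.$$
As $x'$ is a convex combination of the $\chi(S)$, every $x$ satisfies
$$\sum_i\pi_if_i(x)\ge\frac{\sqrt W\bar\pi}{768}\,\sigma(S_0)+\min_SQ(S),\tag{11}$$
where
$$Q(S)=\frac{\pi(S^c)}{128}\Big(\frac{\sqrt D}{D+r}+\frac{\sqrt W}{W+r}\Big)+\frac{\sqrt W\bar\pi}{768}\big(\sigma(S)-\sigma(S_0)\big).$$

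Put $b=|S_0\setminus S|$ and $\Delta=|S|-|S_0|$. Then $r=2b+\Delta$ and $\pi(S^c)\ge b/2$. If $\Delta\le0$, we have $\sigma(S_0)-\sigma(S)\le\min\{1,b/W\}$, while
$$\frac{\pi(S^c)\sqrt W}{128(W+r)}\ge\frac{b\sqrt W}{256(W+2b)}\ge\frac{\sqrt W}{768}\min\{1,b/W\}.$$
If $\Delta>0$, then $\sigma(S)\ge\sigma(S_0)$. So in all cases
$$Q(S)\ge\frac{\pi(S^c)\sqrt D}{128(D+r)}\ge0.\tag{12}$$

Now suppose $n/2\le|S_0|\le n/2+\sqrt n/8$. By the central limit theorem, this has probability at least $1/12$ for large $n$. It implies $\bar\pi\ge\frac12$, and there are two cases.

- If $\Delta\ge D/8$, then $\sigma(S)-\sigma(S_0)\ge D/(8W)$. Hence $Q(S)\ge cD/\sqrt W\ge c\psi$.
- If $\Delta<D/8$, then $|S|\le3n/4$, so $\pi(S^c)\ge\max\{b/2,\nu/8\}\ge(\nu+2b)/12$. Also $D+r\le2D+2b$. Since $\nu\le D$, inequality (12) gives $Q(S)\ge c\nu/\sqrt D=c\psi$.

Therefore $\mathbb E\min_SQ(S)\ge c\psi$.

Finally, testing the point $\chi(S_t)$ shows that $n\min F_t\le\frac{\sqrt W}{768}\frac{|S_t|}n\sigma(S_t)$. We have $\bar\pi=(1-\delta)|S_0|/n+\delta/2$, and $S_t$ has the same law as $S_0$. Hence
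$$\mathbb E\Big[\frac{|S_t|}n\sigma(S_t)-\bar\pi\,\sigma(S_0)\Big]=\frac\delta n\operatorname{Cov}\big(|S_0|,\sigma(S_0)\big)\le\frac\delta{4W}.$$
Combining this with (11) gives
$$n\,\mathbb E\big[F_t(x_t)-\min F_t\big]\ge c\psi-\frac\delta{\sqrt W}\ge\Big(c-\frac1n\Big)\psi.$$
This proves the lower bound for $n\ge n_0$. $\blacksquare$

Returning agents can thus be easier to follow than new ones, even when entire functions are exchanged. At $\nu=1$, the optimal error is of order $n^{-13/12}$ for a fixed pool and $n^{-1}$ for fresh arrivals.

**Remark 3 (Preliminary phase).** For $p=1,2$, our upper bound in Theorem 3 uses a preliminary phase whose length is exponential in $n$. Theorem 1 applies to a fixed pool without such a phase.

## V. Conclusion

We determined, up to absolute constants, the optimal error for tracking the instantaneous loss under independent random replacements, for $\nu\ge n^{-p}$ and in the worst case over the dimension. Subgradient methods, proximal methods and methods that exchange entire functions stop improving in order on a fixed decision at about $1$, $\sqrt n$ and $n$ replacements per delay, respectively. For a large fixed pool, we determined the optimal long-run error at every level of churn.

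Several questions remain. The instances of Theorems 2 and 3 have very large dimension, and better rates may hold in moderate dimension or for structured losses such as least absolute deviations. When $\tau>1$ but agents can use their own subgradients immediately, our upper bound still holds, whereas the matching lower bound does not apply. We do not know how far such local steps close the gap between the exponents $1/4$ and $1/3$. Finally, our methods are tuned using $n$, $\rho$ and $\tau$, and it would be useful to attain the same rates without knowing them.
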